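# Order-Optimal Unbounded Bayesian Optimization from Noisy Evaluations for Every Scale-Mixture Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization (BO) without a predefined search space is commonly analysed under a stationary Gaussian process prior, and is carried out by moving and slowly enlarging a box. When its correlations decay, such a prior has no maximizer on $\mathbb R^d$. The basic question is then how large an expected value $V(T)$ the best policy can reach with $T$ evaluations. We answer it for every known, unit-variance kernel that is a mixture of squared exponential kernels over length-scales, under Gaussian noise of variance $\sigma^2>0$. This class contains the Matérn and rational quadratic kernels. We give an explicit formula for $V(T)$, tight up to factors that depend only on $d$ and $\sigma$, and attain it by moving and shrinking a Gaussian search region. The value always lies between the orders $\sqrt{\ln T}$ and $T^{1/4}$. For a family of smooth kernels decaying like $(\ln|x|)^{-\gamma}$, its order is $\sqrt{\ln T}$ if $\gamma>1$, $\ln T$ if $\gamma=1$, and $T^{(1-\gamma)/(4+2\gamma)}$ if $\gamma<1$. In the last case BO is exponentially better than random search, and it needs a search space of radius $\exp(\Omega(T^{1/(2+\gamma)}))$. We also determine, up to constants, the value of one correlated source task.

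**Keywords:** Bayesian optimization · Unbounded search space · Gaussian process · Sequential complexity · Transfer learning.

## 1 Introduction

Bayesian optimization (BO) places a Gaussian process (GP) prior on an expensive objective and uses the posterior to decide where to evaluate. A suitable search space is often unavailable, so several methods build one during the run [9, 18, 21]. Nguyen et al. [13] move a box toward the best points of the target task and of related source tasks, and enlarge it at a harmonic rate. Their analysis assumes a stationary GP prior and an optimum at a finite location.

This work leaves two questions open.

1. **Attainable value.** A stationary GP with decaying correlations is almost surely unbounded on $\mathbb R^d$. Regret against a finite optimum therefore refers to a fixed bounded region, and does not say what the freedom to leave that region is worth.
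2. **Search space design.** Without a bound that holds for all policies, one cannot tell how far the search space should extend, or when moving it toward good observations helps.

The benchmark is random search. For a unit-variance prior, the best of $T$ points fixed in advance has expected value at most $\sqrt{2\ln T}$. Moving a search region should do better when coarse structure in the objective leads toward finer structure. The answer should thus depend on how the prior distributes its variance over length-scales.

In this paper, we find this dependence for all scale mixtures of squared exponential (SE) kernels, with noisy evaluations. Theorem 1 gives the optimal value up to constants, with no logarithmic gap. The constants depend on the dimension and the noise level but not on the kernel. The matching algorithm starts from a very wide region, and then repeatedly moves and shrinks it. For some smooth priors its value grows polynomially in $T$, yet no prior in the class permits more than order $T^{1/4}$.

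The main difficulty is the bound for arbitrary adaptive policies. The expected supremum of the prior is infinite, and the maximum information gain on $\mathbb R^d$ is linear in $T$. We instead bound the value of BO by the difficulty of predicting, online, one planted translate of the kernel (Theorem 2). We then construct a predictor that tracks such a translate through arbitrarily many scales.

## 2 Related works

Unknown search spaces have been handled by volume doubling and regularization [18], accuracy-driven expansion [9], and hyperharmonic expansion [21]. Perrone et al. [14] learn a box from source tasks, and [13] combines transfer with expansion. The guarantees in this line concern particular algorithms. In contrast, we compare with every policy.

On a fixed compact domain, Bayesian regret bounds are given in [8, 19], and nearly matching bounds in one dimension in [16]. Vazquez and Bect [22] describe the average-case behaviour of adaptive optimization as an open problem. For large domains, Hajek [10] determines the cost of locating the maximum of a long Gauss–Markov sequence. Wüthrich et al. [23] show that on $N$ points one can reach about a fraction $\sqrt{\ln T/\ln N}$ of the expected maximum. For unit variance, this guarantee never exceeds order $\sqrt{\ln T}$.

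The closest multi-scale result is due to Addario-Berry and Maillard [1]. For the continuous random energy model on a binary tree, with exact access to node values, they find the threshold between efficient and exponentially expensive search. The threshold is an integral of the square root of the variance profile, and a blockwise greedy descent attains it. The sum $\sum_j\sqrt{w_j}$ and the descent used below are analogues of theirs. Our policies see only noisy sums of all scales in Euclidean space, and we determine the dependence on the budget. Selecting among Gaussian perturbations is the step of an evolution strategy, and decreasing the amount of smoothing is the idea of graduated optimization [11].

Our upper bound uses a Shtarkov integral [20] with adaptive inputs, as studied for sequential probability assignment in [12]. Bounding such quantities by chaining is a known method [6]. Sequential covers come from [15], their fractional form from [5], and adaptive dyadic partitions from [4]. What we add is the reduction from BO and the entropy bounds of Lemma 2, which have no dependence on $T$.

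## 3 Preliminaries

A *scale-mixture kernel* on $\mathbb R^d$ has the form

$$k(x)=\int_0^\infty e^{-|x|^2/(2\ell^2)}\,P(d\ell),\tag{1}$$

where $P$ is a probability measure on $(0,\infty)$. By Schoenberg's theorem [17], these are exactly the continuous radial kernels that are positive definite in every dimension, equal $1$ at the origin and vanish at infinity. The SE kernel corresponds to a point mass. The Matérn and rational quadratic kernels arise when $\ell^2$ and $\ell^{-2}$, respectively, have Gamma laws.

We call $[2^j,2^{j+1})$ *octave* $j\in\mathbb Z$, and write $w_j$ for its $P$-mass. For a set $I$ of octaves, $w(I)=\sum_{j\in I}w_j$. Splitting $P$ into a sum of measures splits $f\sim\mathcal{GP}(0,k)$ into independent components, and $f_I$ denotes the component of $I$. All processes are taken jointly measurable.

We use two standard facts.

- Under adaptive sampling the posterior is Gaussian. Its covariance is the same function of the sampled locations as for a fixed design.
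- (Sudakov's inequality [2].) If $Y_1,\dots,Y_N$ are centred and jointly Gaussian, with $\operatorname{Var}(Y_i-Y_l)\ge a^2$ for $i\ne l$, then $\mathbb E\max_iY_i$ is at least a universal constant times $a\sqrt{\ln N}$.

Unless stated otherwise, $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $\sigma$.

## 4 Problem Setting

Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$, with $k$ known and of the form (1). A policy chooses $x_t\in\mathbb R^d$ from its past observations and an independent random seed. It observes $y_t=f(x_t)+\epsilon_t$, where the $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma>0$. After at most $T$ evaluations it recommends any point $\hat x\in\mathbb R^d$. We study

$$V(T)=\sup_{\text{policies}}\mathbb E f(\hat x).\tag{2}$$

On a bounded domain, maximizing this expectation is the same as minimizing Bayesian simple regret. Definition (2) remains meaningful when no maximizer exists.

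## 5 Designing search spaces at every scale

Our search region after stage $b$ is the distribution $\mathcal N(c_b,r_b^2\mathbf I)$. Each stage moves the centre and reduces the width. Fix the constants

$$\chi=3^{-d/2},\quad K_1=\frac{32(1+\sigma^2)}{\chi},\quad K_2=\frac{32(2+9K_1/\sigma^2)}{\chi},\quad q=6+\lceil\log_2K_2\rceil .$$

For $v\in(0,1]$, a *$v$-schedule* is a list of measures $P_1,\dots,P_B$, each at most $P$. The measure $P_b$ has mass $v_b\ge v$ and is supported in an interval $[\ell_b^-,\ell_b^+]\subset(0,\infty)$. Put

$$N_b=\lceil 8v_b/v\rceil,\qquad n_b=\lceil K_1/v_b\rceil,\qquad r_b=\ell_b^-,\qquad r_0=K_2N_1\ell_1^+ .$$

A schedule must also satisfy the separation condition

$$r_{b-1}\ge K_2N_b\,\ell_b^+\qquad(1\le b\le B).\tag{3}$$

**Algorithm 1** Moving and shrinking the search space

1. Input: a $v$-schedule and any initial centre $c_0$.
2. **for** $b=1,\dots,B$ **do**
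3. &emsp;Draw candidates $z_1,\dots,z_{N_b}$ independently from $\mathcal N(c_{b-1},(r_{b-1}^2-r_b^2)\mathbf I)$.
4. &emsp;For each $i$, evaluate $n_b$ independent points drawn from $\mathcal N(z_i,r_b^2\mathbf I)$.
5. &emsp;Let $m_i$ be the average of the current posterior mean over $\mathcal N(z_i,r_b^2\mathbf I)$.
6. &emsp;Let $c_b$ be a candidate with the largest $m_i$.
7. **end for**
8. Recommend $\hat x\sim\mathcal N(c_B,r_B^2\mathbf I)$.

Each stage uses $N_bn_b\le18K_1/v$ evaluations.

### 5.1 Moving Strategy

The variances in lines 3 and 4 add up to $r_{b-1}^2$. Moving to a random candidate would therefore preserve the expected average of $f$ over the search region, and moving to the best candidate can only increase it. Gains made at coarse scales are thus retained in expectation.

Stage $b$ turns out to gain at least a constant times $\sqrt{v_b\ln(2v_b/v)}$. We call the sum of these square roots the *score* of the schedule.

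### 5.2 Shrinking Strategy

A *block* is a dyadic interval of octaves $I=\{a2^i,\dots,(a+1)2^i-1\}$, where $a\in\mathbb Z$ and $i\ge0$. It is *$v$-rich* if $w(I)\ge2^{|I|-1}v$. Let $\mathcal R(v)$ be the finite family of maximal rich blocks. These are disjoint. Since their parents are not rich,

$$2^{|I|-1}v\le w(I)<2^{2|I|-1}v\qquad(I\in\mathcal R(v)).\tag{4}$$

Let $D(v)$ be the set of remaining octaves. Each of them has $w_j<v$. Define

$$W(v)=\sum_{I\in\mathcal R(v)}\sqrt{|I|\,w(I)}+\frac{w(D(v))}{\sqrt v},\qquad \Gamma(T)=\inf_{0<v\le1}\big\{W(v)+Tv^{3/2}\big\}.\tag{5}$$

Rich blocks satisfy $|I|\le w(I)/v$, so $1\le W(v)\le v^{-1/2}$.

Given $T$, let $v=v_T$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $W(v)\ge Tv^{3/2}$. Form two lists.

- **Rich list.** Repeatedly select a remaining block $I\in\mathcal R(v)$ of largest mass. Discard the remaining blocks separated from it by fewer than $q|I|$ octaves.
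- **Diffuse list.** Take a finite subset of $D(v)$ carrying at least half of its mass. Cut it, in order, into runs of mass in $[v,2v)$, dropping a final run of smaller mass. Keep the first run and every $q$-th run after it.

Order each list from coarse to fine, and restrict $P$ to its members. We run Algorithm 1 on the list with the larger score, truncated to at most $\lfloor Tv/(18K_1)\rfloor$ stages.

### 5.3 Value Analysis

Our main result is as follows.

**Theorem 1.** *Let $d\ge1$ and $\sigma>0$. There are constants $C$ and $T_0$, depending only on $d$ and $\sigma$, such that for every kernel of the form (1) and every $T\ge T_0$,*

$$C^{-1}\,\Gamma(T)\le V(T)\le C\,\Gamma(T).$$

*Algorithm 1 with the schedule of Section 5.2 uses at most $T$ evaluations and attains the lower bound.*

To read the formula, note that resolving a difference of variance $v$ costs about $1/v$ evaluations and gains about $\sqrt v$. Thus $v^{3/2}$ is the price of one evaluation, and $W(v)$ is the gain available at that price. A rich block is worth searching among exponentially many candidates in $|I|$. Weak octaves are worth searching only after they have been pooled.

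The upper bound rests on an inequality that needs neither stationarity nor Euclidean structure. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. For a family of functions $\mathcal G=\{g_x\}$, define

$$\mathcal S_T(\mathcal G)=\sup\int_{\mathbb R^T}\prod_{t=1}^T\varphi_\sigma\big(y_t-g_{\hat x(y)}(x_t(y_{<t}))\big)\,dy,$$

where the supremum is over deterministic policies.

**Theorem 2.** *Let the objective be $F+G$, where $F$ is a centred GP with kernel $k_F$ and constant variance $s$, and $G$ is independent of $F$. For every policy with $T$ noisy evaluations and every $\theta>0$,*

$$\mathbb EF(\hat x)\le\frac{\theta s}{2}+\frac1\theta\ln\mathcal S_T\big(\{\theta k_F(x,\cdot)\}_x\big).$$

Theorem 1 does not identify leading constants, and the constant in our lower bound deteriorates exponentially with $d$. It does not cover exact evaluations or kernels outside (1). **Both theorems are proved in Appendices A and B.**

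## 6 Consequences

We now apply Theorem 1 to specific priors, to the size of the search space, and to transfer. Budgets are at least a constant depending on $d$ and $\sigma$. The proofs are in Appendix C.

### 6.1 When BO beats random search

**Corollary 1.** *For every kernel (1), $\sqrt{\ln T}\lesssim V(T)\lesssim T^{1/4}$. The optimal cumulative reward satisfies $\sup\mathbb E\sum_{t\le T}f(x_t)\asymp T\,\Gamma(T)$.*

**Corollary 2.** *If the sequence $(w_j)$ is unimodal, then*

$$V(T)\asymp\sqrt{\ln T}+\inf_{0<v\le1}\Big\{\sum_j\min\Big(\sqrt{w_j},\frac{w_j}{\sqrt v}\Big)+Tv^{3/2}\Big\}.$$

This gives the following rates. In the last four rows, the weights vanish for $j<2$, and the constants may also depend on $\gamma$ or $\beta$.

| Prior | Order of $V(T)$ |
|---|---|
| SE | $\sqrt{\ln T}$ |
| Matérn of smoothness $a$, or rational quadratic of shape $a$, uniformly in $a>0$ | $\sqrt{\ln T}+\min(a^{-1/2},T^{1/4})$ |
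| $w_j\propto j^{-1-\gamma}$, $\gamma>1$ | $\sqrt{\ln T}$ |
| $w_j\propto j^{-2}(\ln j)^{-\beta}$, $0<\beta\le1$ | $(\ln T)^{1-\beta/2}$ |
| $w_j\propto j^{-2}$ | $\ln T$ |
| $w_j\propto j^{-1-\gamma}$, $0<\gamma<1$ | $T^{(1-\gamma)/(4+2\gamma)}$ |

Weights $w_j\propto j^{-1-\gamma}$ give infinitely smooth kernels with $k(x)\asymp(\ln|x|)^{-\gamma}$ at infinity. Every exponent in $(0,1/4)$ thus occurs. To match the last row, random search needs $\exp(\Omega(T^{(1-\gamma)/(2+\gamma)}))$ points.

The fourth row has $k(x)\ln|x|\to0$. This is Berman's condition [3], under which maxima of stationary Gaussian sequences behave like maxima of independent variables. For $\beta<1$, adaptive search nevertheless beats random search by an unbounded factor.

### 6.2 The size of the search space

**Corollary 3.** *Let $w_j\propto j^{-1-\gamma}$ for $j\ge2$, with $0<\gamma<1$, and let constants also depend on $\gamma$. If $\hat x$ lies in a fixed ball of radius $R\ge4$, then*

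$$\mathbb Ef(\hat x)\lesssim\sqrt{\ln T}+(\ln R)^{(1-\gamma)/2}.$$

*Attaining the order of $V(T)$ therefore requires $\ln R=\Omega(T^{1/(2+\gamma)})$. Algorithm 1, with a suitable schedule, attains it with $\ln r_0\lesssim T^{1/(2+\gamma)}$.*

For these priors, every scheme with polynomially growing radius stays at value $O(\sqrt{\ln T})$. This includes the harmonic and hyperharmonic expansions of [13, 21].

### 6.3 The value of a source task

Let a source task $g$ and the target $f$ be jointly Gaussian. Suppose that both have the kernel $k$ in (1), and that their cross-covariance is $\rho k$ with $\rho\in[0,1]$ known.

**Corollary 4.** *With $T$ evaluations of $f$ and $n$ evaluations of $g$, all chosen adaptively and with noise variance $\sigma^2$, the optimal value of $\mathbb Ef(\hat x)$ has order $V(T)+\rho V(n)$, uniformly in $\rho$.*

For the SE kernel, transfer changes the order of the value only when $\ln n\gg\rho^{-2}\ln T$. For the last row of the table, it does so as soon as $n\gg\rho^{-(4+2\gamma)/(1-\gamma)}T$.

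## A The bound for all policies

### A.1 Proof of Theorem 2

Condition on $G$ and on the policy's seed, and subtract $G(x_t)$ from the observations. This leaves a deterministic policy that observes $F$ with noise. For a fixed $y\in\mathbb R^T$, the points $x_t$ and $\hat x$ are fixed. Tilting the law of $F$ by $e^{\theta F(\hat x)}$ shifts its mean by $\theta k_F(\hat x,\cdot)$. Hence

$$\begin{aligned}
\mathbb Ee^{\theta F(\hat x)}&=\int\mathbb E_F\Big[e^{\theta F(\hat x)}\prod_t\varphi_\sigma(y_t-F(x_t))\Big]dy\\
&=e^{\theta^2s/2}\,\mathbb E_F\int\prod_t\varphi_\sigma\big(y_t-F(x_t)-\theta k_F(\hat x,x_t)\big)\,dy .
\end{aligned}$$

For fixed $F$, substitute $y_t'=y_t-F(x_t(y_{<t}))$. This triangular bijection preserves Lebesgue measure, and it turns the policy into another deterministic policy. The inner integral is therefore at most $\mathcal S_T$. Jensen's inequality completes the proof. ∎

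### A.2 Chaining

A *predictor* outputs numbers $\pi_t$, each depending only on $x_1,\dots,x_t$ and a random seed. We say that $\mathcal G$ has *entropy at most $h$ at accuracy $\eta$* if some predictor satisfies

$$\mathbb P_{\rm seed}\Big(\sum_{t\le T}(g_x(x_t)-\pi_t)^2\le T\eta^2\Big)\ge e^{-h}\quad\text{for all }x,x_1,\dots,x_T.$$

**Lemma 1.** *Let $h\ge1$. Suppose that $\mathcal G$ has entropy at most $3^ph$ at accuracy $2^{-p}\eta$ for all integers $p\ge0$. Then $\ln\mathcal S_T(\mathcal G)\le16h+32T\eta^2/\sigma^2$.*

*Proof.* Rescale so that $\sigma=1$, and fix a deterministic policy. Let $g=g(y)$ be the vector $(g_{\hat x}(x_t))_{t\le T}$. Let $\pi^p$ be the assumed predictors, with independent seeds. A seed for $\pi^p$ is *good for $y$* if $\|g-\pi^p\|\le\Delta_p:=2^{-p}\eta\sqrt T$.

For every $y$, the seed of $\pi^0$ is good with probability at least $e^{-h}$. At the cost of a factor $e^h$, it thus suffices to fix this seed and integrate over the set $\mathcal A$ of those $y$ for which it is good. Let $Q$ be the law under which the $\xi_t=y_t-\pi_t^0$ are i.i.d. standard normal. The integral is at most

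$$\mathbb E_Q\big[\mathbf 1_{\mathcal A}\exp\langle\xi,g-\pi^0\rangle\big].$$

Put $\lambda_p=2(7/2)^p$. Averaging over the remaining seeds, define

$$U_p=\mathbb E_{\rm seeds}\exp\Big(\lambda_p\langle\xi,\pi^{p+1}-\pi^p\rangle-\tfrac12\lambda_p^2\|\pi^{p+1}-\pi^p\|^2\Big).$$

Given the seeds, the predictions at time $t$ depend only on $\xi_{<t}$. Hence $\mathbb E_QU_p=1$.

Let $\bar\pi^p$ be the average of $\pi^p$ over its good seeds, with $\bar\pi^0=\pi^0$. On $\mathcal A$, restrict the average defining $U_p$ to good seeds and apply Jensen's inequality. This gives

$$\langle\xi,\bar\pi^{p+1}-\bar\pi^p\rangle\le\frac{\ln U_p+4\cdot3^ph}{\lambda_p}+2\lambda_p\Delta_p^2 .$$

We have $\bar\pi^p\to g$ and $\sum_p1/\lambda_p<1$. Summing over $p$ and using the weighted arithmetic–geometric mean inequality yields

$$\exp\langle\xi,g-\pi^0\rangle\le e^{14h+32T\eta^2}\Big(1+\sum_pU_p/\lambda_p\Big).$$

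The last factor has mean at most $2\le e^h$. ∎

### A.3 Tracking a translate of the kernel

**Lemma 2.** *Let $M$ be a measure on $(0,\infty)$ with total mass $A\in(0,\infty)$ and mass at most $\alpha$ in each octave. Put $\kappa(r)=\int e^{-r^2/(2\ell^2)}M(d\ell)$ and $g_x=\kappa(|x-\cdot|)$. For all $T$ and $\eta>0$, the entropy of $\{g_x\}$ at accuracy $\eta$ is at most*

*(a) $C(1+A/\eta)\ln(2+\alpha/\eta)$ in general;*

*(b) $CB\big(m+\ln(2+\alpha/\eta)\big)$ if $M$ is carried by $B$ intervals, each consisting of at most $m$ octaves and having mass at most $\alpha$.*

*Proof.* It suffices to reach accuracy $C\eta$, since rescaling $\eta$ changes only the constants. We first describe an ideal procedure that knows $x$ and the whole sequence. The predictor will guess its decisions.

**Step 1: the profile.** The function $\kappa$ decreases strictly from $A$ to $0$. Let $\varrho:(0,A]\to[0,\infty)$ be its inverse. Since $u^2e^{-u^2/2}\le C\min(u^2,u^{-2})$,

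$$r|\kappa'(r)|\le C\alpha\sum_j\min(r/2^j,2^j/r)^2\le C_1\alpha,\tag{6}$$

where the sum is over the octaves of positive mass.

In case (b), pad each of the $B$ intervals by a factor $K$ at both ends. Integrating the first inequality in (6) shows that $\kappa$ varies by at most $C\alpha/K^2$ on any interval of radii that avoids the padded intervals. Choose $K=C(2+\alpha/\eta)$ so that this variation is less than $\eta/4$. Put $\Lambda=2^{m+1}K^2$, which exceeds the ratio of the endpoints of each padded interval. In case (a), put $\Lambda=1$.

**Step 2: states and updates.** Write $g_t=g_x(x_t)$ and $\omega=\min(1,\eta/(C_1\alpha))$. The state consists of a point $z$ and a level $L\in[0,A]$, initially $L=0$. The default prediction is $\min(\kappa(|x_t-z|),L)$.

The state is *valid* if $L=0$ or $|z-x|\le\omega\varrho(L)$. For $0<L<A$, (6) shows that $\min(\kappa,L)$ has Lipschitz constant at most $C_1\alpha/\varrho(L)$. In a valid state the default prediction therefore has error at most

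$$\eta+(g_t-L)_+.\tag{7}$$

This bound also holds for $L=0$, and for $L=A$, where $z=x$.

An *update to target $L'$ from time $t$* draws $z$ uniformly from the ball of radius $2\varrho(L')$ about $x_t$. It then sets $L=\kappa(\varrho(L')/\Lambda)\ge L'$. If $g_t\ge L'$, then $|x-x_t|\le\varrho(L')$. In that case the new state is valid with probability at least $(\omega/(2\Lambda))^d$.

**Step 3: the ideal procedure.** Let $\bar U=1+4A/\eta$ in case (a), and $\bar U=B$ in case (b). Put

$$H=\bar U\ln\big(e+A/(\eta\bar U)\big).$$

Let $n$ be the largest power of two not exceeding $\max(1,T/H)$, and put $\delta=\eta\sqrt n$. Repeat $x_T$ to extend the sequence to the next multiple of $n$. Cut it into slices of length $n$. There are at most $3H$ slices, and we process them in order.

To process a time interval $J$, let $L_J$ be the level at its start. Put $e_t=(g_t-L_J)_+$ for $t\in J$.

- If $\sum_{t\in J}e_t^2\le\delta^2$, call $J$ a *leaf* and use the default prediction throughout $J$.
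- Otherwise call $J$ *active*. If $|J|>1$, process its two halves in order. If $J=\{t\}$, predict $L_J+\eta\lfloor e_t/\eta\rfloor$.

An active interval ends with one further step. Put $u_0=\delta/(2\sqrt{|J|})\ge\eta/2$. There is an integer $a\ge0$ such that at least $8^{-a}|J|/4$ of the $e_t$ are at least $2^au_0$. Indeed, otherwise

$$\sum_{t\in J} e_t^2\le|J|u_0^2\Big(1+\sum_{a\ge0}4^{a+1}8^{-a}/4\Big)=\tfrac34\delta^2.$$

Take the largest such $a$, and put $u=2^au_0$. If the current level is below $L_J+u/2$, update to target $L_J+u$ from a time $t\in J$ with $e_t\ge u$. An active singleton always makes an update, and it satisfies $e_t<2u$.

The sequence of levels, and hence the whole recursion, does not depend on the times $t$ and points $z$ chosen in the updates.

**Step 4: counting.** The level never decreases. The target of each update exceeds the previous level by more than $u/2\ge\eta/4$. Thus $\sum_{\rm updates}u\le2A$, and there are at most $4A/\eta$ updates.

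In case (b), let $\varrho_i$ be the value of $\varrho$ at the $i$-th target, with $\varrho_0=\infty$. The function $\kappa$ varies by more than $\eta/4$ between $\varrho_i$ and $\varrho_{i-1}/\Lambda$, so this range meets a padded interval. Different ranges are separated by a factor at least $\Lambda$, so no padded interval meets two of them. In both cases, there are therefore at most $\bar U$ updates. Concavity gives

$$\sum_{\rm updates}\ln(2+u/\eta)\le CH.\tag{8}$$

An active interval of length $n2^{-i}$ raises the level by at least $2^{i/2}\eta/4$. In particular, an update occurs while it is processed. Intervals of equal length are disjoint, so the number of active intervals is at most

$$\sum_{i\ge0}\min\big(\bar U,\;4\cdot2^{-i/2}A/\eta\big)\le CH.$$

Hence at most $CH$ intervals are processed in total.

If all states are valid, (7) bounds the total squared error by $4T\eta^2+2n\eta^2\cdot\#\{\text{leaves}\}$. This is at most $CT\eta^2$, because either $n\le T/H$, or $n=1$ and there are at most $T$ leaves.

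**Step 5: guessing.** The predictor follows the same recursion without knowing $x$ or future inputs.

- It uses fair coins to decide whether an interval is active and whether to update.
- For an update, it chooses $a$ with probability $2^{-a-1}$, chooses $t$ uniformly in $J$, and draws $z$ as in Step 2. It skips the update if the target exceeds $A$.
- For an active singleton, it guesses $\lfloor e_t/\eta\rfloor=i$ with probability $1/((i+1)(i+2))$.

Updates use only intervals that have ended, so $\pi_t$ depends only on $x_1,\dots,x_t$ and the seed.

All the coins are correct with probability at least $e^{-CH}$. Since $2^a\le2u/\eta$, the other guesses attached to one update are correct, and give a valid state, with conditional probability at least $C^{-1}(2+u/\eta)^{-6}(\omega/(2\Lambda))^d$. By (8), the predictor reproduces a valid ideal run with probability at least

$$\exp\Big(-CH-C\bar U\big(\ln\Lambda+\ln(2+\alpha/\eta)\big)\Big).$$

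In case (a), $H\le C\bar U$. In case (b), $A\le B\alpha$ gives $H\le B\ln(e+\alpha/\eta)$. Both claims follow. ∎

### A.4 Proof of the upper bound in Theorem 1

Fix $v\in(0,1]$ and put $\eta=\sqrt v$. We split $f$ into components. For each of them we apply Theorem 2 and Lemmas 1 and 2, taking $M$ to be $\theta$ times the component's scale measure.

**The diffuse component.** Let $D=D(v)$, $s=w(D)$ and $\theta=v^{-1/2}$. Then $A=s/\sqrt v$, and we may take $\alpha=\sqrt v$. By Lemma 2(a), the entropy at accuracy $2^{-p}\eta$ is at most

$$C(1+2^ps/v)(p+1)\lesssim3^p(1+s/v).$$

Hence $\ln\mathcal S_T\lesssim1+s/v+Tv$, and

$$\mathbb Ef_D(\hat x)\lesssim\sqrt v+w(D)/\sqrt v+Tv^{3/2}.$$

**The rich components.** For $i\ge0$, let $F_i$ be the sum of $f_I$ over the $B_i$ blocks $I\in\mathcal R(v)$ with $2^iv\le w(I)<2^{i+1}v$. By (4), these blocks satisfy $(i+1)/2<|I|\le i+1$.

Take $\theta=\sqrt{(i+1)/(2^iv)}$ and $\alpha=\theta2^{i+1}v$, so that $\alpha/\eta=2\sqrt{(i+1)2^i}$. If $B_i\ge1$, Lemma 2(b) bounds the entropy at accuracy $2^{-p}\eta$ by $CB_i(i+1+p)$. Hence $\ln\mathcal S_T\lesssim B_i(i+1)+Tv$. The variance of $F_i$ is at most $2^{i+1}vB_i$, so

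$$\mathbb EF_i(\hat x)\lesssim B_i\sqrt{(i+1)2^iv}+2^{-i/2}Tv^{3/2}.$$

The first term is comparable to the contribution of these blocks to $W(v)$. The second term is summable in $i$.

Adding all components and using $\sqrt v\le W(v)$ gives $\mathbb Ef(\hat x)\lesssim W(v)+Tv^{3/2}$. Taking the infimum over $v$ completes the proof. ∎

## B The guarantee for Algorithm 1

**Lemma 3.** *For any $v$-schedule, Algorithm 1 satisfies $\mathbb Ef(\hat x)\gtrsim\sum_b\sqrt{v_b\ln(2v_b/v)}$. Every point it evaluates has nonnegative expected value.*

*Proof.* **Step 1: telescoping.** Let $S_b(z)$ be the average of $f$ over $\mathcal N(z,r_b^2\mathbf I)$. Then $\mathbb ES_0(c_0)=0$ and $\mathbb Ef(\hat x)=\mathbb ES_B(c_B)$. At stage $b$, the number $m_i$ is the posterior mean of $S_b(z_i)$. Also $\mathbb ES_b(z_i)=\mathbb ES_{b-1}(c_{b-1})$. Therefore

$$\mathbb ES_b(c_b)-\mathbb ES_{b-1}(c_{b-1})=\mathbb E\Big[\max_im_i-\frac1{N_b}\sum_im_i\Big]\ge0.\tag{9}$$

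A point evaluated at stage $b$ has expected value $\mathbb ES_{b-1}(c_{b-1})\ge0$. It remains to bound (9) from below.

**Step 2: separation between candidates.** Let $\mathcal H$ consist of the earlier history together with all candidates and evaluation locations of stage $b$. Given $\mathcal H$, the vector $(m_i)$ is Gaussian. The variance of $m_i-m_l$ is the reduction, during the stage, in the posterior variance of $S_b(z_i)-S_b(z_l)$.

Let $F$ be the component of $f$ with scale measure $P_b$, and let $X_i$ be its average over $\mathcal N(z_i,r_b^2\mathbf I)$. Put $\psi(u)=\exp(-|u|^2/(6(\ell_b^+)^2))$. Gaussian convolution and $r_b=\ell_b^-$ give

$$\operatorname{Var}X_i\ge\chi v_b,\qquad\operatorname{Cov}(X_i,X_l)\le v_b\psi(z_i-z_l),\qquad\operatorname{Cov}(X_i,F(x))^2\le v_b^2\psi(z_i-x).$$

Conditioning additionally on $f-F$ can only reduce a variance. Before the stage, the posterior variance of $S_b(z_i)-S_b(z_l)$ is therefore at least

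$$\operatorname{Var}(X_i-X_l)-\sigma^{-2}\sum_{x\text{ old}}\operatorname{Cov}(X_i-X_l,F(x))^2 .$$

Here the sum runs over earlier evaluations, and the moments are prior moments at fixed locations.

Let $\tau_i$ be the posterior variance of $S_b(z_i)$ after the stage, and define

$$\zeta_i=\sum_{l\ne i}\psi(z_i-z_l)+\frac{v_b}{\sigma^2}\sum_{x\text{ old}}\psi(z_i-x)+\frac{\tau_i}{v_b}.$$

After the stage, the difference has posterior variance at most $2\tau_i+2\tau_l$. Combining these bounds gives

$$\operatorname{Var}(m_i-m_l\mid\mathcal H)\ge2v_b(\chi-\zeta_i-\zeta_l).\tag{10}$$

**Step 3: the terms $\zeta_i$ are small.** Let $a<b$. If $Z$ is Gaussian with covariance $(r_a^2-r_b^2)\mathbf I$ and $x$ is fixed, then

$$\mathbb E\psi(Z-x)\le2\ell_b^+/r_a,$$

because $r_b\le r_a/2$. By (3), the first term of $\zeta_i$ has mean at most $2/K_2$.

Now let $x$ be evaluated at stage $a<b$, and condition on the history at the end of that stage. Selecting one of $N$ identically distributed candidates multiplies the probability of any set by at most $N$. The conditional law of $z_i$ is thus at most $N_{a+1}\cdots N_{b-1}$ times $\mathcal N(c_a,(r_a^2-r_b^2)\mathbf I)$. By (3),

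$$\mathbb E\psi(z_i-x)\le N_{a+1}\cdots N_{b-1}\,\frac{2\ell_b^+}{r_a}\le\frac{2}{N_b}K_2^{-(b-a)}.$$

Each stage has at most $18K_1/v$ evaluations. Summing over $a$ shows that the second term of $\zeta_i$ has mean at most $9K_1/(\sigma^2K_2)$.

Finally, $\tau_i$ is at most the prior mean squared error of estimating $S_b(z_i)$ by the average of its $n_b$ observations, at their given locations. Averaging over these independent locations gives

$$\mathbb E\tau_i\le(1+\sigma^2)/n_b\le(1+\sigma^2)v_b/K_1 .$$

The choice of $K_1$ and $K_2$ now yields $\mathbb E\zeta_i\le\chi/16$. Call $i$ *good* if $\zeta_i\le\chi/4$. Two applications of Markov's inequality show that, with probability at least $1/2$, at least half of the candidates are good. This event is $\mathcal H$-measurable.

**Step 4: the gain.** Work conditionally on $\mathcal H$, on this event. Let $\mu_i=\mathbb E[m_i\mid\mathcal H]$, let $\bar\mu$ be their average, and put $\Delta=\max_i\mu_i-\bar\mu$. The conditional gain $G=\mathbb E[\max_im_i\mid\mathcal H]-\bar\mu$ is at least $\Delta$.

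By Markov's inequality, at most $N_b/4$ indices have $\mu_i<\bar\mu-3\Delta$. At least $N_b/4\ge2v_b/v$ good indices remain. By (10), their pairwise differences have variance at least $\chi v_b$. Sudakov's inequality gives

$$4G\ge G+3\Delta\gtrsim\sqrt{v_b\ln(2v_b/v)}.$$

Off the event, the gain is nonnegative. Summing (9) over $b$ proves the lemma. ∎

**Lemma 4.** *For $v\le1/16$, both lists of Section 5.2 are $v$-schedules, and the larger of their scores is $\gtrsim W(v)$.*

*Proof.* For $I\in\mathcal R(v)$, put $\vartheta(I)=\sqrt{w(I)/|I|}$. Then $I$ contributes $|I|\vartheta(I)$ to $W(v)$. By (4),

$$\sum_{\text{dyadic }m<|I|}\ \max_{I'\in\mathcal R(v),\,|I'|=m}\vartheta(I')\le\sum_{1\le m\le|I|/2}\sqrt{v4^m/m}\lesssim\vartheta(I),\tag{11}$$

where an empty maximum is zero.

If $w(I')\le w(I)$, then (4) gives $|I'|<2|I|$, and hence $|I'|\le|I|$. Any two blocks in the rich list are therefore separated by at least $q\max(|I|,|I'|)$ octaves. Since $K_2\lceil8w(I)/v\rceil\le2^{q|I|}$, condition (3) holds.

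The blocks discarded by $I$ are disjoint and lie in a window of $C|I|$ octaves. Each has $\vartheta(I')\lesssim\vartheta(I)$. This follows from the choice of $I$ if the lengths are equal, and from (11) otherwise. Their total contribution to $W(v)$ is thus $\lesssim\sqrt{|I|w(I)}$. Since $\ln(2w(I)/v)\ge|I|\ln2$, the score of the rich list is at least a constant times the first term of $W(v)$.

In the diffuse list, $N_b\le16$, and retained runs are separated by at least $q-1$ octaves. Hence (3) holds. If $w(D(v))\ge4v$, there are at least $w(D(v))/(8v)$ runs before thinning, so the score is $\gtrsim w(D(v))/\sqrt v$. If $w(D(v))<4v$, the second term of $W(v)$ is at most $1$ and the first is at least $3/4$, so the rich list suffices. ∎

**Proof of the lower bound in Theorem 1.** Since $1\le W(v)\le v^{-1/2}$, we have

$$\tfrac12T^{-2/3}\le v_T\le T^{-1/2}.$$

For $T\ge T_0$, it follows that $v_T\le1/16$ and $Tv_T\ge18K_1$.

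The truncated schedule uses at most $T$ evaluations. Every stage has score at least $\sqrt{v_T\ln2}$. Lemmas 3 and 4 therefore give

$$\mathbb Ef(\hat x)\gtrsim\min\big(W(v_T),\,Tv_T^{3/2}\big)=Tv_T^{3/2}.$$

By the maximality of $v_T$,

$$\Gamma(T)\le W(2v_T)+T(2v_T)^{3/2}\le2^{5/2}\,Tv_T^{3/2}.\qquad∎$$

## C Proofs for Section 6

**Corollary 1.** Taking $v=T^{-1/2}$ in (5) gives $\Gamma(T)\le2T^{1/4}$. For the lower bound, apply Lemma 3 to a single stage with $v=18K_1/T$. Take $P_1$ to be the restriction of $P$ to a compact interval of mass at least $1/2$.

Each $x_t$ can be viewed as a recommendation, so the cumulative reward is at most $TV(T)$. Conversely, run Algorithm 1 with budget $\lfloor T/2\rfloor$, and then evaluate $\hat x$ repeatedly. The first phase has nonnegative expected reward by Lemma 3, and $\Gamma(\lfloor T/2\rfloor)\ge\Gamma(T)/3$. ∎

**Corollary 2.** Write $W_0(v)=\sum_j\min(\sqrt{w_j},w_j/\sqrt v)$. Cauchy–Schwarz gives $W_0\le W$. Together with Corollary 1, this proves the lower bound.

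For the upper bound, let $j_0$ be a mode. At most four blocks $I$ of each length lie within distance $|I|$ of $j_0$. Rich blocks have $|I|\le\log_2(2/v)$, so these blocks contribute $O(\sqrt{\ln(2/v)})$ to $W(v)$.

For any other $I\in\mathcal R(v)$, let $I^*$ be the adjacent interval of equal length on the side of $j_0$. By unimodality, every $j\in I^*$ has $w_j\ge\vartheta(I)^2\ge v$. A given $j$ lies in $I^*$ for at most two blocks of each length. By (11),

$$\sum_{I:\,j\in I^*}\vartheta(I)\lesssim\sqrt{w_j}\,\mathbf 1\{w_j\ge v\}.$$

Summing over $j$ gives $W(v)\lesssim W_0(v)+\sqrt{\ln(2/v)}$. Since $W_0$ is nonincreasing, replacing $v$ by $\max(v,T^{-2/3})$ completes the proof. ∎

**The table.** The SE row is immediate. For the Matérn and rational quadratic kernels, $\ln\ell$ has a log-concave density, so $(w_j)$ is unimodal. If $J$ is one plus the standard deviation of $\ln\ell$, then $J\asymp1+1/a$. Log-concave densities of unit variance are uniformly bounded and have uniformly exponential tails about their means [7]. This gives $\max_jw_j\lesssim1/J$ and $\sum_j\sqrt{w_j}\lesssim\sqrt J$. Hence $W_0(v)\asymp\min(\sqrt J,v^{-1/2})$, which gives the second row.

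For the other rows, split the sum defining $W_0$ where $w_j$ crosses $v$. As $v\to0$, the four families have $W_0(v)$ of order

$$1,\qquad(\ln(1/v))^{1-\beta/2},\qquad\ln(1/v),\qquad v^{-(1-\gamma)/(2+2\gamma)},$$

respectively. Minimizing $W_0(v)+Tv^{3/2}$ in Corollary 2 gives the stated rates. ∎

**Corollary 3.** Split $f$ at octave $J=\lceil\log_2R\rceil$. The coarser component has increments of variance at most $|x-x'|^2/R^2$. By Dudley's entropy bound [2], its expected supremum on the ball is $O(1)$.

Condition on that component, and normalize the finer one to unit variance. This increases the noise level, and extra noise can be simulated by a policy. Corollary 2 therefore bounds the contribution of the finer component by

$$C\Big(\sqrt{\ln T}+\sum_{j\le J}\sqrt{w_j}\Big)\lesssim\sqrt{\ln T}+(\ln R)^{(1-\gamma)/2}.$$

For the last claim, take $J=\lfloor T^{1/(2+\gamma)}\rfloor$ and $v=w_J$. Use every $q'$-th octave of $[J/2,J]$ as a stage, where $q'$ is a sufficiently large constant. For large $T$, this is a schedule of cost at most $T$. Its score has order $J^{(1-\gamma)/2}$, and $\ln r_0\lesssim J$. ∎

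**Corollary 4.** Write $f=\rho g+\sqrt{1-\rho^2}\,h$, with $h\sim\mathcal{GP}(0,k)$ independent of $g$. Optimizing only $f$ yields $V(T)$, and optimizing only $g$ yields $\rho V(n)$. This proves the lower bound.

Given $h$, every evaluation of either task can be simulated from one evaluation of $g$ with noise variance $\sigma^2$. Hence $\mathbb Eg(\hat x)\le V(n+T)$. Given $g$, only target evaluations are informative about $h$, and the same simulation gives $\mathbb Eh(\hat x)\le V(T)$. Finally, $\Gamma(n+T)\le2\Gamma(\max(n,T))$, so Theorem 1 gives $V(n+T)\lesssim V(n)+V(T)$. ∎
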